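# Uniform Hyperbolicity of Diffusion Spacetime for One-Dimensional Data, and Its Failure in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent study of hierarchical phase boundaries in diffusion models observes, in a one-dimensional example, that geodesic length in diffusion spacetime resembles distance on a tree. We determine how far this observation extends for the Fisher–Rao metric of the exact denoising posteriors. For every data distribution on the line, spacetime is Gromov hyperbolic with an absolute constant, although its curvature can be positive everywhere. The proof establishes a linear isoperimetric inequality through an explicit vector field built from orthogonal polynomials of the posterior. For $N$ atoms on the line, all spacetime distances are therefore reproduced by one tree up to an additive error $O(\log N)$. We prove a matching lower bound for equally spaced atoms and, with high probability, for uniform random samples. In dimension two and higher, no such structure holds in general. Every finite metric space, at every sufficiently large scale, occurs in the spacetime of some finitely supported planar distribution, up to an additive error independent of the scale. With $N$ suitably weighted planar atoms, the error of every tree can be at least of order $\sqrt N$.

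## 1 INTRODUCTION

As a diffusion model removes noise, broad modes split into finer ones, and this process is often drawn as a tree. The paper *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models*, cited below as [CR], suggests that the tree also carries metric information. For uniformly sampled atoms on an interval, it reports that distance on the tree of modes resembles geodesic length in spacetime ([CR], Section 3 and Figure 6). It then discusses ultrametric structure in higher dimensions. We ask how accurate any description of spacetime by a tree can be.

**The spacetime of a diffusion model** A noisy sample $x$ and a noise level $t$ determine a posterior distribution of the clean sample. Karczewski et al. (2025) equip the pairs $(x,t)$ with the Fisher–Rao metric of these posteriors. Its spatial block is $\nabla^2\log\rho_t+I/t$, where $\rho_t$ is the noisy density. It thus contains the Hessian to which [CR] attributes phase boundaries.

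**Two meanings of tree-like** One can ask that every four points lie approximately on a tree, which is Gromov hyperbolicity. One can also ask that a single tree approximate all distances at once. For one-dimensional data, the first error turns out to be bounded independently of the data, while the second is not.

**Why curvature does not settle the question** A flat prior on the line gives the family of normal distributions, which is a hyperbolic plane (Atkinson & Mitchell, 1981). Three atoms give an open subset of a round sphere. A theorem for all data therefore cannot rest on negative curvature.

**Our contributions**

- We prove that spacetime is Gromov hyperbolic with one absolute constant for all probability distributions on $\mathbb R$ (Theorem 1).
- We show that the worst error of the best tree, over distributions with $N$ atoms on $\mathbb R$, is $\Theta(\log N)$. The lower bound holds with high probability for the sampling model used in [CR] (Theorem 2).
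- We show that finitely supported data in $\mathbb R^2$ realize every finite metric space at large scale, up to bounded additive error. We also give weighted planar data with $N$ atoms and tree error $\Omega(\sqrt N)$ (Theorem 3).

## 2 THEORETICAL ANALYSIS

### 2.1 NOTATION

The data distribution $\rho$ is a Borel probability measure on $\mathbb R^d$, and $\rho_t=\rho*\mathcal N(0,tI)$. We write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$. A tree means a real tree. This includes all finite trees with arbitrary edge lengths. Ultrametric spaces embed isometrically in real trees, so our lower bounds also apply to them.

### 2.2 DIFFUSION SPACETIME

Use the coordinates $z=(\theta,\tau)=(x/t,1/t)$ on $\mathcal M=\mathbb R^d\times(0,\infty)$. The denoising posterior and the Fisher–Rao metric are

$$
p_z(dy)\propto e^{\langle\theta,y\rangle-\tau|y|^2/2}\rho(dy),\qquad
G_z(\dot z,\dot z)=\operatorname{Var}_{p_z}\!\big(\langle\dot\theta,y\rangle-\dot\tau|y|^2/2\big).
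\tag{1}
$$

A variance-preserving schedule reparametrizes the same family. Let $D(z,z')$ be the infimum of the $G$-lengths of paths from $z$ to $z'$ in $\mathcal M$. It is a pseudometric when $G$ is degenerate. Segments and polygons always refer to the coordinates $(\theta,\tau)$.

Writing $D_{ij}=D(z_i,z_j)$, define the *four-point defect* and the *tree error* by

$$
\delta(\rho)=\sup_{z_1,\dots,z_4}\Big[D_{12}+D_{34}-\max\{D_{13}+D_{24},\,D_{14}+D_{23}\}\Big],
$$

$$
\Delta(\rho)=\inf_{T,\ \Phi:\mathcal M\to T}\ \sup_{z,z'}\big|d_T(\Phi z,\Phi z')-D(z,z')\big|.
$$

Here $T$ ranges over all trees and $\Phi$ over all maps. Gromov hyperbolicity means $\delta(\rho)<\infty$. Trees have defect zero, so $\Delta(\rho)\ge\delta(\rho)/4$.

### 2.3 ONE-DIMENSIONAL DATA LEAD TO A UNIFORMLY HYPERBOLIC SPACETIME

For $d=1$, the metric $G$ is nondegenerate exactly when the support of $\rho$ has at least three points. The following theorem assumes no density, moment bound or separation of modes. Its proof is in Appendix A.2.

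**Theorem 1.** *Let $\rho$ be any probability measure on $\mathbb R$.*

1. *If its support has at least three points, then every compact domain $\Omega\subset\mathcal M$ with piecewise smooth boundary satisfies*
$$\operatorname{Area}_G(\Omega)\le 502\,\operatorname{Length}_G(\partial\Omega).$$
2. *In all cases, $\delta(\rho)\le 1.5\times10^5$.*

Part 2 is an approximate strong triangle inequality. Fix a base point $o$ and set $(z|z')=\frac12[D(o,z)+D(o,z')-D(z,z')]$. In a tree this is the depth at which the paths to $z$ and $z'$ split. Part 2 gives

$$(z|z'')\ge\min\{(z|z'),(z'|z'')\}-\delta(\rho)/2$$

with a loss bounded independently of the data.

### 2.4 THE BEST TREE HAS LOGARITHMIC ERROR IN THE WORST CASE

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for $d=1$.*

1. *If $\rho$ consists of $N\ge2$ atoms, with any positions and weights, then $\Delta(\rho)\le C\log N$.*
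2. *Suppose the distribution function of $\rho$ is uniformly within $\varepsilon\in(0,1)$ of that of a uniform distribution on an interval. Then*
$$\Delta(\rho)\ge\tfrac18\log(1/\varepsilon)-C.$$

The proof is in Appendix A.3. For $N$ equally spaced atoms of equal weight, one can take $\varepsilon=1/N$, so the order $\log N$ is optimal.

For the empirical distribution of $N$ independent uniform samples, one can take $\varepsilon=N^{-1/3}$ with probability at least $1-2e^{-2N^{1/3}}$. This is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). Hence the example of [CR] has tree error $\Theta(\log N)$ with high probability. No choice of edge lengths on its mode tree can do better.

### 2.5 PLANAR DATA REALIZE EVERY FINITE METRIC AT LARGE SCALE

**Example 1.** For $\rho=\mathcal N(0,I_d)$, the posterior is Gaussian with mean $w=\theta/(1+\tau)$. We have $G\ge(1+\tau)|dw|^2$, with equality along slices of constant $\tau$. Two points of such a slice therefore satisfy

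$$|w-w'|\le D\le\sqrt{1+\tau}\,|w-w'|.$$

Letting $\tau\to0$ and taking large squares gives $\delta(\rho)=\infty$ for $d\ge2$.

The failure goes well beyond the appearance of flat pieces.

**Theorem 3.** *Let $d\ge2$.*

1. *For every finite metric space $(S,d_S)$ there is a constant $C_S$ with the following property. For every sufficiently large $\Lambda$, there are a finitely supported $\rho$ on $\mathbb R^d$ and points $(z_\alpha)_{\alpha\in S}$ in $\mathcal M$ such that*
$$|D(z_\alpha,z_\beta)-\Lambda\,d_S(\alpha,\beta)|\le C_S\qquad(\alpha,\beta\in S).$$
2. *For every perfect square $N\ge4$, there is a weighted distribution $\rho$ with $N$ atoms such that $\delta(\rho)\ge2(\sqrt N-1)$. In particular, $\Delta(\rho)\ge(\sqrt N-1)/2$.*

The proof is in Appendix A.4. Consider any inequality among finitely many distances that is continuous and homogeneous of degree one. By part 1, if it holds for all planar data up to a fixed additive constant, then it holds in every metric space.

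## 3 METHODS

**A frame from orthogonal polynomials** Let $d=1$, with at least three support points. Expectations $\mathbb E$ and norms $\|\cdot\|$ refer to $p_z$ and $L^2(p_z)$. We identify a tangent vector with its score $f$, a polynomial of degree at most two with $\mathbb Ef=0$. Its length is $\|f\|$, and the derivative of $\mathbb Eg$ in this direction is $\mathbb E[gf]$.

Let $V=\operatorname{Var}y$, and let $Q$ be the monic quadratic orthogonal to $1$ and $y$. It has mean zero and is not almost surely zero, so it takes negative values. Thus

$$Q(y)=(y-c)^2-\ell^2,\qquad \ell>0.$$

The scores $(y-\mathbb Ey)/\sqrt V$ and $Q/\|Q\|$ define a smooth orthonormal frame $e_1,e_2$. Introduce the probability measure $\nu=Q^2p_z/\|Q\|^2$ and the functions

$$
m=\frac{\mathbb Ey-c}{\ell},\quad s=\frac{\sqrt V}{\ell},\quad
\kappa=\frac{\|Q\|}{\ell\sqrt V},\quad n=\frac{\|Q_-\|}{\ell\sqrt V},\quad
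\zeta=\frac{\mathbb E_\nu y-c}{\ell}.
\tag{2}
$$

They satisfy $m^2+s^2=1$, $s>0$ and $0<n\le\kappa$.

**A bounded field with positive divergence** We will see that $\operatorname{div}(-e_2)=\kappa/(2s)$. This suffices for isoperimetry except where $\kappa$ is small, which is where the posterior is close to a two-point law. Two corrections handle that region. Set

$$
H=\arcsin m+\tfrac\pi2\max\{-1,\min\{\zeta,1\}\},
$$

$$
h=(1-\kappa)_+H,\qquad k=\min\{\kappa,1\}-2(1-\kappa)_+\,n.
$$

**Proposition 1.** *The field $Z=he_1+(8k-500)e_2$ is locally Lipschitz. It satisfies $|Z|_G\le502$ everywhere and $\operatorname{div}Z\ge1$ almost everywhere.*

**Data with widely separated weights** For the planar examples, take finitely many points $y_i$ and numbers $b_i$, and define

$$
\rho^{M}\propto\sum_i e^{Mb_i}\delta_{y_i},\qquad
f_i(z)=\langle\theta,y_i\rangle-\tfrac\tau2|y_i|^2+b_i.
\tag{3}
$$

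The posterior weights at $Mz$ are proportional to $e^{Mf_i(z)}$. Call an atom $i$ *active* at $z$ if it maximizes $f_i(z)$. Call two atoms *adjacent* if both are active at some point of the closed half-space $\tau\ge0$. Lemma 3 bounds distances, as $M\to\infty$, by counting changes of the active atom at a cost of $\pi$ each.

We use three small clusters of atoms. The set where two clusters tie is a book with three pages, and every finite graph can be drawn in such a book. Heavier atoms make travel along the drawing cheap. A fine net of lighter atoms rules out shortcuts.

## 4 RELATED WORK

The spacetime metric is due to Karczewski et al. (2025), and its comparison with a mode tree is due to [CR]. Proposition 3 of [CR] concerns a different distance, the highest barrier on an optimal path, and our results do not contradict it. Garnier-Brun et al. (2026) study a speciation cascade in a random landscape model. The paper *Semantic Geometries of Data via Speciation Transitions in Diffusion Models* (2026) reports an empirical class geometry for CIFAR-10 that is neither ultrametric nor a tree.

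Negative Fisher–Rao curvature is known for particular families, including normal distributions (Atkinson & Mitchell, 1981) and Dirichlet distributions (Le Brigant et al., 2021). We know of no earlier hyperbolicity theorem for denoising posteriors under an arbitrary prior.

Several of our tools are classical:

- Linear isoperimetry implies hyperbolicity by a theorem of Gromov (1987); see also Wenger (2008). We include a proof to obtain uniform constants on an incomplete surface. It passes through stability of quasi-geodesics, as in Bonk (1996).
- The evolution of orthogonal polynomials under exponential tilting is the Toda flow (Moser, 1975).
- The limit in (3) is a tropical degeneration (Viro, 2001).
- The three-page embedding theorem is due to Atneosen (1968); see also Bernhart & Kainen (1979).
- The topological step in Theorem 2 is a standard bottleneck argument; compare Manning (2005).

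The new ingredients are the field in Proposition 1 and the construction for Theorem 3.

## 5 DISCUSSION

On the line, the resemblance observed in [CR] reflects a property of all data. Its worst-case error is constant for four points and logarithmic in the number of atoms for the whole spacetime. In higher dimensions, any tree structure of the Fisher–Rao distance must come from assumptions on the data.

Our results concern exact posteriors, and the constants in Theorem 1 are not optimized. The tree supplied by Theorem 2 is not identified with the mode tree. The examples in Theorem 3 use very unequal weights, and we do not claim that $\sqrt N$ is the largest possible order. The corresponding growth rate for $N$ distinct planar atoms of equal weight remains open.

## REFERENCES

- [CR] *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models.* Manuscript.
- C. Atkinson and A. F. S. Mitchell. Rao's distance measure. *Sankhyā A* 43, 1981.
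- G. Atneosen. *On the embeddability of compacta in n-books: intrinsic and extrinsic properties.* PhD thesis, Michigan State University, 1968.
- F. Bernhart and P. C. Kainen. The book thickness of a graph. *J. Combin. Theory B* 27, 1979.
- M. Bonk. Quasi-geodesic segments and Gromov hyperbolic spaces. *Geom. Dedicata* 62, 1996.
- J. Garnier-Brun, G. Biroli, M. Mézard and J.-P. Bouchaud. Generative diffusion in long-range correlated landscapes: Speciation cascade and the foam structure of the score. arXiv:2611.02955, 2026.
- É. Ghys and P. de la Harpe (eds.). *Sur les groupes hyperboliques d'après Mikhael Gromov.* Birkhäuser, 1990.
- M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.
- R. Karczewski, M. Heinonen, A. Pouplin, S. Hauberg and V. Garg. The spacetime of diffusion models: An information geometry perspective. arXiv:2505.17517, 2025.
- A. Le Brigant, S. Preston and S. Puechmorel. Fisher–Rao geometry of Dirichlet distributions. *Differential Geom. Appl.* 74, 2021.
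- J. F. Manning. Geometry of pseudocharacters. *Geom. Topol.* 9, 2005.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
- J. Moser. Finitely many mass points on the line under the influence of an exponential potential: an integrable system. *Lecture Notes in Physics* 38, 1975.
- *Semantic Geometries of Data via Speciation Transitions in Diffusion Models.* arXiv:2612.25919, 2026.
- O. Viro. Dequantization of real algebraic geometry on logarithmic paper. In *European Congress of Mathematics*, Vol. I. Birkhäuser, 2001.
- S. Wenger. Gromov hyperbolic spaces and the sharp isoperimetric constant. *Invent. Math.* 171, 2008.

## A PROOFS FROM SECTIONS 2 AND 3

### A.1 PROOF OF PROPOSITION 1

The Gaussian factor in (1) justifies differentiation under all the integrals below. The functions in (2) are smooth, except possibly $n$. That function is $C^1$, because $\mathbb EQ_-^2$ is $C^1$ and positive. Hence $Z$ is locally Lipschitz.

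For $\kappa<1$ we have $k\ge\kappa-2(1-\kappa)\kappa\ge-1/8$. Thus $-1/8\le k\le1$ everywhere. Since $|h|\le\pi$,

$$|Z|_G\le\sqrt{501^2+\pi^2}<502.$$

**Step 1: the divergence formula.** The coframe dual to $e_1,e_2$ is

$$\omega_1=V^{-1/2}\,d(\mathbb Ey),\qquad \omega_2=-\tfrac12\|Q\|\,d\tau.$$

Taking exterior derivatives gives

$$
\operatorname{div}e_1=e_1\log\|Q\|,\qquad
\operatorname{div}e_2=-\tfrac12e_2\log V.
\tag{4}
$$

The metric, the frame and the functions (2) are invariant under increasing affine changes of $y$. We may therefore assume that $c=0$ and $\ell=1$ at the point of computation. At that point,

$$Q=y^2-1,\quad \mathbb Ey=\mathbb Ey^3=m,\quad \mathbb Ey^2=1,\quad V=s^2,\quad \|Q\|=\kappa s.$$

Let $X=se_1$ and $Y=se_2$. Their scores are $y-m$ and $Q/\kappa$.

The derivative of the monic polynomial $Q$ is affine in $y$. Differentiating its orthogonality relations shows that, along a score $f$, this derivative is minus the orthogonal projection of $Qf$ onto the affine functions. Consequently

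$$
XQ=-\kappa^2(y-m),\qquad YQ=-\kappa\big[s^2+(\zeta-m)(y-m)\big].
\tag{5}
$$

Comparing with $dQ=-2y\,dc-2\,d\ell$ gives

$$Xc=\tfrac12\kappa^2,\qquad X\ell=-\tfrac12\kappa^2m,\qquad Y\ell=\tfrac12\kappa(1-m\zeta).$$

We have $\mathbb E(y-m)^3=-2ms^2$, and $Q$ is orthogonal to both polynomials in (5). Therefore

$$
X\log V=-2m,\quad Y\log V=\kappa,\quad
X\log\|Q\|=\frac{\zeta-m}{2},\quad Y\log\|Q\|=\frac{\mathbb E_\nu Q}{2\kappa}.
$$

Equation (4) now becomes

$$
s\operatorname{div}Z=T_1+8T_2+250\kappa,
\tag{6}
$$

where

$$T_1=Xh+\tfrac12h(\zeta-m),\qquad T_2=Yk-\tfrac12k\kappa.$$

On $\{\kappa\ge1\}$ we have $h=0$ and $k=1$, and their derivatives vanish almost everywhere on this set. There $s\operatorname{div}Z=246\kappa\ge s$. From now on assume $\kappa<1$.

**Step 2: derivatives of the invariants.** The identities above give

$$
Xm=s^2\big(1-\tfrac12\kappa^2\big),\qquad
X\kappa=\tfrac12\kappa(\zeta+m+\kappa^2m),
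\tag{7}
$$

$$
Y\log(\ell\sqrt V)=\tfrac12\kappa(2-m\zeta),\qquad
Y\kappa=\tfrac12\mathbb E_\nu Q-\tfrac12\kappa^2(2-m\zeta).
\tag{8}
$$

Next,

$$X(\mathbb E_\nu y)=\operatorname{Var}_\nu y+\frac{2\,\mathbb E[(y-\zeta)Q\,XQ]}{\|Q\|^2}=\operatorname{Var}_\nu y-2\kappa^2.$$

Since $\operatorname{Var}_\nu y=\mathbb E_\nu Q+1-\zeta^2$, it follows that

$$
X\zeta=\mathbb E_\nu Q+1-\zeta^2-\tfrac12\kappa^2(5-m\zeta).
\tag{9}
$$

Put $q=\mathbb E_\nu|Q|$ and $q^-=\mathbb E_\nu Q_-$. From $Q=y^2-1\ge-1$ we get

$$\mathbb E_\nu Q\ge-1,\qquad q^-\le1,\qquad q=\mathbb E_\nu Q+2q^-,\qquad |\zeta|\le1+\sqrt q.$$

To estimate $Yn$, use

$$Y\|Q_-\|^2=-\kappa s^2q^--2\,\mathbb E[Q_-\,YQ].$$

Here $\|Q_-\|\le\kappa s$, and (5) gives $\|YQ\|=\kappa s\sqrt{1-2m\zeta+\zeta^2}$. By Cauchy–Schwarz,

$$Y\|Q_-\|\le-\tfrac12sq^-+\kappa s(1+|\zeta|).$$

Together with (8), this yields

$$
Yn\le-\tfrac12q^-+\kappa(1+|\zeta|)+\tfrac12n\kappa|\zeta|.
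\tag{10}
$$

**Step 3: the term $T_1$.** We first show that, almost everywhere,

$$
XH+\tfrac12H(\zeta-m)\ge s-2q-6\kappa^2.
\tag{11}
$$

By (7), $X\arcsin m=s(1-\kappa^2/2)$. On $\{|\zeta|\ge1\}$, the second summand of $H$ has derivative zero almost everywhere, and $H(\zeta-m)\ge0$. This proves (11) there.

For $|\zeta|<1$ we claim that

$$H(\zeta-m)\ge-\pi(1-|\zeta|)\ge-\pi(1-\zeta^2).$$

By symmetry, take $\zeta\ge0$. If $m\ge\zeta$, use $|H|\le\pi$ and $m-\zeta\le1-\zeta$. If $m<\zeta$, use $H\ge-\frac\pi2(1-\zeta)$ and $\zeta-m\le2$. Combining the claim with (9) gives

$$\tfrac\pi2X\zeta+\tfrac12H(\zeta-m)\ge\tfrac\pi2\big(\mathbb E_\nu Q-3\kappa^2\big),$$

and (11) follows.

By (7), $|H\,X\kappa|\le\frac\pi2\kappa(2+|\zeta|)$. Using also $s\le1$ and $\kappa(1-\kappa)\le1/4$, we obtain

$$
T_1=(1-\kappa)\big[XH+\tfrac12H(\zeta-m)\big]-H\,X\kappa
\ \ge\ s-2q-\kappa(6+2|\zeta|).
\tag{12}
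$$

**Step 4: the term $T_2$.** We have $Yk=(1+2n)Y\kappa-2(1-\kappa)Yn$. Since $n\le\kappa<1$, equations (8) and (10) give

$$(1+2n)Y\kappa\ge\tfrac12\mathbb E_\nu Q-\kappa\big(4+\tfrac32|\zeta|\big),$$

$$-2(1-\kappa)Yn\ge q^--\kappa\big(3+\tfrac94|\zeta|\big).$$

Also $-k\kappa/2\ge-\kappa/2$. Hence

$$
T_2\ge\tfrac12q-\kappa(8+4|\zeta|).
\tag{13}
$$

Substitute (12) and (13) into (6), and use $|\zeta|\le1+\sqrt q$:

$$
s\operatorname{div}Z\ \ge\ s+2q-34\kappa\sqrt q+146\kappa
\ \ge\ s-\tfrac{289}{2}\kappa^2+146\kappa\ \ge\ s.\qquad\square
$$

### A.2 PROOF OF THEOREM 1

By Proposition 1 and the divergence theorem,

$$\operatorname{Area}_G(\Omega)\le\int_\Omega\operatorname{div}Z\le502\operatorname{Length}_G(\partial\Omega).$$

Lemma 1 then gives $\delta(\rho)\le288\cdot502<1.5\times10^5$.

It remains to treat smaller supports. For one atom, $D=0$. For two atoms, $D(z,z')=|\psi_{12}(z)-\psi_{12}(z')|$ with $\psi_{12}$ as in Lemma 2. In both cases $\delta(\rho)=0$. $\square$

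### A.3 PROOF OF THEOREM 2

**Upper bound.** Divide the range $(0,\pi)$ of each function $\psi_{ij}$ of Lemma 2 into $N^2$ equal intervals. Its level sets are lines, because $\log(p_i/p_j)$ is affine in $z$. In total we obtain at most $N^4/2$ lines, and hence at most $N^8$ regions. By Lemma 2, the closure of each region in $\mathcal M$ has diameter at most $\binom N2\pi/N^2\le\pi/2$.

We use Gromov's tree approximation theorem (Ghys & de la Harpe, 1990, Chapter 2, Theorem 12). It states that a metric space with at most $2^j+2$ points and four-point defect at most $\delta$ maps to a tree with additive error at most $j\delta$.

Apply it to one point from each region, and send every other point to the image of its representative. This gives

$$\Delta(\rho)\le\pi+\delta(\rho)\lceil8\log_2N\rceil.$$

Theorem 1 completes the upper bound.

**Lower bound.** By affine invariance, take the interval to be $[-1,1]$. We may assume that $\varepsilon$ is small. Put $\sigma=\sqrt t$ and $W=(y-x)/\sigma$. In the coordinates $(x,\sigma)$,

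$$G=\sigma^{-2}\operatorname{Var}(W\,dx+W^2\,d\sigma).$$

For $0\le j\le4$, the function $y\mapsto W^je^{-W^2/2}$ has total variation bounded by an absolute constant. Integration by parts gives, for $|x|\le1/2$ and $\sigma\le1$,

$$\int W^je^{-W^2/2}\,d\rho=\frac\sigma2\left(\int_{\mathbb R}w^je^{-w^2/2}\,dw+O(\sigma)\right)+O(\varepsilon).$$

When $\sigma$ and $\varepsilon/\sigma$ are small, the posterior covariance of $(W,W^2)$ is therefore close to $\operatorname{diag}(1,2)$. Thus there is an absolute $c_0\in(0,1/2]$ such that

$$
G\ge\frac14\,\frac{dx^2+d\sigma^2}{\sigma^2}
\qquad\text{for }|x|\le\tfrac12,\quad \varepsilon/c_0\le\sigma\le c_0.
\tag{14}
$$

Let $d_{\mathbb H}$ be the distance of the hyperbolic metric $(dx^2+d\sigma^2)/\sigma^2$. Define $R$ by $e^{2R}=c_0/\sqrt\varepsilon$. The region (14) contains the hyperbolic ball of radius $2R$ centered at $(0,\sqrt\varepsilon)$.

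Consider two points on the concentric circle of radius $R$. A path between them that leaves the ball has hyperbolic length at least $2R$ inside it. Hence $D\ge d_{\mathbb H}/2$ on this circle.

Now let $\Phi$ map $\mathcal M$ to a tree with error $E$. Divide the circle into three equal closed arcs, and let $o$ be the median of the images of their three endpoints. Sample each arc, including its endpoints, with consecutive $D$-distances at most $\eta$. The tree segments joining consecutive images have length at most $E+\eta$, and their union contains $o$. Each arc therefore has a point whose image is within $(E+\eta)/2$ of $o$.

These three points have pairwise $D$-distances at most $2E+\eta$. Two of them subtend an angle of at least $\pi/3$ at the center. For that pair,

$$\sinh(d_{\mathbb H}/2)\ge\tfrac12\sinh R,\qquad\text{so}\qquad d_{\mathbb H}/2\ge R-\log2.$$

Letting $\eta\to0$ gives $E\ge(R-\log2)/2\ge\frac18\log(1/\varepsilon)-C$. $\square$

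### A.4 PROOF OF THEOREM 3

If $\rho$ is supported on a coordinate plane, the other coordinates of $\theta$ do not enter (1). It is therefore enough to treat $d=2$.

#### EVERY FINITE METRIC

Assume $|S|\ge2$. We fix a drawing first, then take $\Lambda$ large, $\varepsilon$ small and $M$ large, in that order.

**Step 1: the book.** Let $u_1,u_2,u_3$ be unit vectors at mutual angles $2\pi/3$. In the half-space $\tau\ge0$, set

$$
C_a=\{z:\langle\theta,u_a\rangle=\max_{a'}\langle\theta,u_{a'}\rangle\},\qquad
\mathcal B=\bigcup_{a\ne a'}(C_a\cap C_{a'}),\qquad
\xi_a(z)=\theta-\tau u_a.
$$

The set $\mathcal B$ has three pages $C_a\cap C_{a'}$, joined along the spine $\theta=0$. The map $\xi_a$ sends the two pages $\mathcal B\cap C_a$ homeomorphically onto a closed sector of angle $4\pi/3$. Points with $\tau>0$ go to its interior.

A *disc* is a triple $(a,v,R)$ with $R>0$ such that the closed Euclidean disc $\overline B(v,R)$ lies in this sector. We identify it with the compact set

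$$\{z\in\mathcal B\cap C_a:\ |\xi_a(z)-v|\le R\}.$$

We say that it *covers* the points of this set at which the inequality is strict.

**Step 2: the drawing.** Every finite graph has a subdivision that embeds in a three-page book, with vertices on the spine and each edge in one page (Atneosen, 1968). Use this to draw the complete graph on $S$ by polygonal arcs in $\mathcal B\cap\{\tau>0\}$. Denote its vertices by $\hat z_\alpha$.

In each edge $\alpha\beta$, choose a closed segment $I_{\alpha\beta}$ in the interior of a page. Removing the interiors of these segments leaves disjoint compact stars $S_\alpha\ni\hat z_\alpha$.

Cover each straight piece of $S_\alpha$ by finitely many small discs whose index $a$ belongs to its page. Call the resulting family $\mathcal F_\alpha$. We choose these discs with two properties:

- Discs from different families are disjoint.
- Each $I_{\alpha\beta}$ meets only two of them. These are centered at its endpoints, lie inside its page, and have the same index $a$.

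To achieve this, choose the endpoint discs first. The uncovered parts of the stars are compact and disjoint from all the segments $I_{\alpha\beta}$, so sufficiently small discs complete the covers. None of these choices depends on $\Lambda$.

Let $L_{\alpha\beta}=\lceil\Lambda d_S(\alpha,\beta)/\pi\rceil$. The uncovered part of $I_{\alpha\beta}$ is a closed segment. In the coordinate $\xi_a$ of its endpoint discs, place $L_{\alpha\beta}$ equally spaced centers on it, including its two ends. Give them radius two thirds of the spacing.

For large $\Lambda$, these discs form a chain between the two endpoint discs, and each meets only its two neighbors. In the intersection graph of all the discs, a path between different families must traverse whole chains. The triangle inequality in $S$ therefore gives

$$
\operatorname{dist}(\mathcal F_\alpha,\mathcal F_\beta)\ge L_{\alpha\beta}.
\tag{15}
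$$

**Step 3: the data.** Choose a closed Euclidean disc $U\subset\mathbb R^2$ containing the unit neighborhood of $\xi_a(F)$, for every $a$ and every chosen disc $F$. For $0<\varepsilon<1/2$, take a finite $\varepsilon$-net in $U$.

There are two kinds of atoms. The *disc atoms* are the chosen triples $(a,v,R)$. The *net atoms* are the triples $(a,v,0)$, with $a\in\{1,2,3\}$ and $v$ in the net. For an atom $i=(a,v,R)$, put

$$y_i=u_a+\varepsilon v,\qquad b_i=\tfrac\varepsilon2(R^2-|v|^2).$$

Write $\lambda=1+\varepsilon\tau$ and $w_a(z)=\xi_a(z)/\lambda$. Completing the square in (3) gives

$$
f_i(z)=g(z)+\frac{\langle\theta,u_a\rangle}{\lambda}
-\frac\varepsilon2\big(\lambda|w_a(z)-v|^2-R^2\big),
\tag{16}
$$

where $g(z)=-\tau/2+\varepsilon(|\theta|^2+\tau^2)/(2\lambda)$ does not depend on $i$. We need two consequences.

**(A)** *Suppose $(a,v,R)$ is active at $z$. If $w_a(z)\in U$, or if $\overline B(v,R)$ has distance greater than $\varepsilon$ from $\partial U$, then $|w_a(z)-v|\le R+\varepsilon$.*

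Comparing (16) with the nearest net atom of the same index, and using $\lambda\ge1$, gives

$$|w_a(z)-v|\le R+\operatorname{dist}(w_a(z),U)+\varepsilon.$$

This proves the first case. In the second case the same inequality forces $w_a(z)\in U$.

**(B)** *Let $\varepsilon\to0$. Suppose atoms with fixed indices $a\ne a'$ are active at $z_\varepsilon$, and $w_a(z_\varepsilon)$ stays bounded. Then $z_\varepsilon$ stays bounded, and its limit points lie in $C_a\cap C_{a'}$.*

The assumption gives $|\xi_a|\le C(1+\varepsilon\tau)$, and hence $|z_\varepsilon|\le C'(1+\tau)$. Uniformly over the atoms of each index $a$, we have

$$f_i=\langle\theta,u_a\rangle-\tau/2+O(\varepsilon(1+|z|)).$$

Equality of the two active exponents therefore implies

$$\tfrac32\tau+\langle\xi_a,u_a-u_{a'}\rangle=\langle\theta,u_a-u_{a'}\rangle=O(\varepsilon(1+\tau)).$$

Thus $\tau$, and with it $z_\varepsilon$, is bounded. The same expansion of $f_i$ identifies the limit points.

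**Step 4: there are no shortcuts.** We claim the following for all sufficiently small $\varepsilon$.

*Let $i_0,\dots,i_r$ be successively adjacent atoms, with $1\le r\le\max L_{\alpha\beta}$. If $i_0,i_r$ are disc atoms and the others are net atoms, then the discs $i_0$ and $i_r$ intersect.*

Suppose this fails along a sequence $\varepsilon\to0$. Passing to a subsequence, fix $r$, the two disjoint end discs, and the indices $a_j$ of the atoms. Let $z_j$ be a point at which $i_{j-1}$ and $i_j$ are both active.

By (A), a further subsequence satisfies $w_{a_0}(z_1)\to\xi_{a_0}(z_*)$ for some point $z_*$ of the disc $i_0$. Assume inductively that

$$z_*\in C_{a_{j-1}},\qquad w_{a_{j-1}}(z_j)\to\xi_{a_{j-1}}(z_*).$$

If $a_j\ne a_{j-1}$, apply (B). The points $z_j$ are bounded, so $\lambda\to1$. Since $\xi_{a_{j-1}}$ is injective on $\mathcal B\cap C_{a_{j-1}}$, their only limit point is $z_*$. Whether or not the index changes, we obtain

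$$z_*\in C_{a_j},\qquad w_{a_j}(z_j)\to\xi_{a_j}(z_*).$$

This limit lies in $U$, at distance at least one from $\partial U$.

If $j<r$, then (A) at $z_j$ shows that the center of the net atom $i_j$ converges to this limit. Applying (A) at $z_{j+1}$ gives $w_{a_j}(z_{j+1})\to\xi_{a_j}(z_*)$, which continues the induction. If $j=r$, then (A) shows that $z_*$ belongs to the disc $i_r$. This contradiction proves the claim.

Cut any path of adjacent atoms at its disc atoms. The claim and (15) show that every such path from $\mathcal F_\alpha$ to $\mathcal F_\beta$ has at least $L_{\alpha\beta}$ steps.

**Step 5: distances between the marked points.** By compactness of the straight pieces, there is $c_1>0$ with the following property. Every point $z$ of the drawing has a disc $(a,v,R)$ such that

$$z\in C_a,\qquad |\xi_a(z)-v|^2\le R^2-c_1.$$

For small $\varepsilon$, equation (16) shows that this disc atom has a larger exponent than every net atom. Thus only disc atoms are active on the drawing.

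Moreover, suppose a fixed disc atom $(a,v,R)$ is active at points $z_\varepsilon\to z$ of the drawing as $\varepsilon\to0$. Then $z\in C_a$, and the same comparison gives $|\xi_a(z)-v|\le R$. There are finitely many discs and straight pieces. Hence, for small $\varepsilon$, a disc atom can be active on a piece only if its disc meets that piece.

On $S_\alpha$, only members of $\mathcal F_\alpha$ are therefore active. On $I_{\alpha\beta}$, only its chain and the two endpoint discs are active. By Step 4 with $r=1$, at most $L_{\alpha\beta}+1$ pairs among these can be simultaneously active.

Let $D_M$ denote the distance for $\rho^M$. Applying Lemma 3(1) to each straight piece of the edge $\alpha\beta$ gives

$$\limsup_{M\to\infty}D_M(M\hat z_\alpha,M\hat z_\beta)\le\pi L_{\alpha\beta}+C,$$

where $C$ depends only on the drawing and the families $\mathcal F_\alpha$.

For the reverse bound, label each atom by its distance to $\mathcal F_\alpha$ in the adjacency graph, truncated at $L_{\alpha\beta}$. By Step 4, all members of $\mathcal F_\beta$ have label $L_{\alpha\beta}$. Lemma 3(2) gives

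$$\liminf_{M\to\infty}D_M(M\hat z_\alpha,M\hat z_\beta)\ge\pi L_{\alpha\beta}.$$

Take $M$ large, $\rho=\rho^M$ and $z_\alpha=M\hat z_\alpha$. This proves part 1.

#### THE SQUARE-ROOT LOWER BOUND

Let $N=(L+1)^2$. In (3), take the atoms $y\in\{0,\dots,L\}^2$ with $b_y=-|y|^2/2$. Consider the four points $M(2v,1)$, where $v\in\{0,L\}^2$. The unique active atom at $(2v,1)$ is $v$.

Along each side of the square with corners $(2v,1)$, exactly $L$ pairs are simultaneously active somewhere. By Lemma 3(1), the four side distances are at most $\pi L+o(1)$.

The posterior is a product of two one-dimensional posteriors, so its squared speed is the sum of their squared speeds. In each factor the exponent is strictly concave in the integer $y$. Thus only consecutive atoms are adjacent.

By Lemma 3(2), any path between opposite corners has length at least $\pi L-o(1)$ in each factor. Minkowski's inequality gives total length at least $\sqrt2\pi L-o(1)$. Consequently

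$$\delta(\rho^M)\ge2\pi(\sqrt2-1)L-o(1)>2L$$

for large $M$. $\square$

## B SUPPORTING LEMMAS

**Lemma 1** (Quantitative form of Gromov's criterion). *Suppose a smooth Riemannian metric on an open half-plane satisfies $\operatorname{Area}\le C_0\operatorname{Length}$ for every simple closed polygon. Then its four-point defect is at most $288C_0$.*

*Proof.* Exhaust the half-plane by closed rectangles $K$. Their intrinsic distances $d_K$ decrease pointwise to the Riemannian distance. It is enough to prove the bound for $d=d_K$, which is a geodesic metric by compactness.

*Integrals around loops.* For 1-Lipschitz functions $F_1,F_2$ on $(K,d)$ and a closed Lipschitz curve $\gamma$ in $K$, we have

$$
\left|\oint_\gamma F_1\,dF_2\right|\le C_0\operatorname{Length}(\gamma).
\tag{17}
$$

For a simple polygon this follows from Stokes' theorem, since $|dF_1\wedge dF_2|$ is at most the area form almost everywhere. Any closed polygon decomposes, as a chain, into simple ones with no greater total length.

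For a general curve, use inscribed polygons $\gamma_j$. Their lengths converge, $F_1\circ\gamma_j$ converges uniformly, and $(F_2\circ\gamma_j)'$ converges weak-$*$ in $L^\infty$. This proves (17).

*Stability of geodesics.* Let $P$ be a path from $a$ to $b$ in which every subpath has length at most three times the distance between its endpoints. We show that any geodesic $[a,b]$ lies within $R_0=24C_0$ of $P$.

Let $p\in[a,b]$ be farthest from $P$, at distance $R>0$. Move from $p$ along the geodesic by $2R$ in each direction, stopping early if an endpoint is reached. Join the two resulting points to nearest points of $P$, and close the loop along $P$.

This loop has length at most $4R+2R+18R=24R$. Only its part on $[a,b]$ enters the open ball $B(p,R)$. Take $F_1=(R-d(p,\cdot))_+$ and $F_2=d(a,\cdot)$. The integral in (17) has absolute value $R^2$, so $R\le24C_0$.

*Projections.* Let $w$ be a nearest point to $a$ on a geodesic $\gamma$, and let $v\in\gamma$. For $x\in[a,w]$ and $x'\in[w,v]\subset\gamma$, we have

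$$d(x,w)\le d(x,x'),\qquad d(w,x')\le2d(x,x').$$

The previous step therefore applies to $[a,w]\cup[w,v]$. By connectedness, some $p\in[a,v]$ is within $R_0$ of both pieces. The first inequality above gives $d(p,w)\le3R_0$. Hence

$$
d(a,v)\ge d(a,w)+d(w,v)-6R_0.
\tag{18}
$$

*Four points.* Project $a$ and $b$ to points $w_a,w_b$ of a geodesic $[x,y]$. After exchanging $x$ and $y$ if necessary, the order along it is $x,w_a,w_b,y$. By (18),

$$
\begin{aligned}
d(a,b)+d(x,y)&\le[d(a,w_a)+d(w_a,y)]+[d(b,w_b)+d(w_b,x)]\\
&\le d(a,y)+d(b,x)+12R_0.
\end{aligned}
$$

Since $12R_0=288C_0$, the lemma follows. $\square$

**Lemma 2** (Length bounds for finite data). *Let $\rho$ be a finite sum of weighted atoms, whose positions need not be distinct. Write $p_i(z)$ for the posterior weights and $\psi_{ij}=2\arctan\sqrt{p_i/p_j}$. Then*

$$D(z,z')\ge2\arccos\sum_i\sqrt{p_i(z)p_i(z')}$$

*and*

$$
D(z,z')\le\sum_{i<j}\int_{[z,z']}\sqrt{p_ip_j}\,\Big|d\log\frac{p_i}{p_j}\Big|.
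\tag{19}
$$

*The $(i,j)$ term in (19) is at most $|\psi_{ij}(z)-\psi_{ij}(z')|\le\pi$.*

*Proof.* Equation (1) can be written as

$$G=4\sum_i(d\sqrt{p_i})^2=\sum_{i<j}p_ip_j\Big(d\log\frac{p_i}{p_j}\Big)^2.$$

The first expression is induced by a map into the sphere of radius two, which gives the lower bound. The second gives (19). Finally,

$$d\psi_{ij}=\frac{\sqrt{p_ip_j}}{p_i+p_j}\,d\log\frac{p_i}{p_j},$$

and $\psi_{ij}$ is monotone along every segment. $\square$

**Lemma 3** (Distances for large $M$). *In the setting (3), let $D_M$ be the distance for $\rho^M$, and fix $z,z'\in\mathcal M$.*

1. *If at most $J$ pairs of atoms are simultaneously active somewhere on $[z,z']$, then $\limsup_{M\to\infty}D_M(Mz,Mz')\le\pi J$.*
2. *Suppose integer labels $\varphi(i)$ differ by at most one on adjacent atoms. Suppose all atoms active at $z$ have label $0$, and all atoms active at $z'$ have label $L\ge1$. Then $\liminf_{M\to\infty}D_M(Mz,Mz')\ge\pi L$.*

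*Proof.* For a pair $i,j$, consider the convex piecewise affine function

$$g_{ij}=\max_l f_l-\min\{f_i,f_j\}\ge0.$$

It vanishes exactly where both atoms are active. At the point $Mw$, the smaller of their posterior weights is at most $e^{-Mg_{ij}(w)}$.

For part 1, suppose $g_{ij}$ does not vanish on the segment. Then it is at least some $c>0$ there, and its term in (19) is $O(Me^{-cM/2})$. Every other term is at most $\pi$.

For part 2, a convex piecewise affine function that is bounded below on a closed half-space attains its infimum, by linear programming. Hence there is $c>0$ such that $g_{ij}\ge c$ on the whole half-space for every nonadjacent pair. If there are $N$ atoms, it follows that

$$
\min\{p(\varphi<r),\,p(\varphi>r)\}\le Ne^{-cM}
\tag{20}
$$

for every posterior $p$ and every integer $r$.

Consider any path from $Mz$ to $Mz'$. Its initial and final posteriors give mass $1-o(1)$ to the labels $0$ and $L$, respectively. For $0<r<L$, continuity gives a point of the path at which the two masses in (20) are equal. At that point the label $r$ has mass at least $1-2Ne^{-cM}$.

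The path thus visits $L+1$ posteriors concentrated on different labels. By Lemma 2, their pairwise distances are at least $\pi-o(1)$, uniformly over paths. Its length is therefore at least $\pi L-o(1)$. $\square$
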